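\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bA}{\bar{A}}
\newcommand{\eps}{\varepsilon}

\title{Keep a Spare:\\ A Short Proof of the Deletion Capacity Bound\\ for Machine Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
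Sekhari, Acharya, Kamath and Suresh showed that a model trained on $n$ samples with a convex loss in dimension $d$ can unlearn on the order of $n/d^{1/4}$ of them and still generalize, using $O(d^2)$ memory and no access to the remaining data. Their proof analyzes a Newton step and needs a Lipschitz Hessian.

We give a short, elementary proof based on a different algorithm. The learner makes $O(d)$ brief runs of stochastic gradient descent in advance. The unlearner returns the first run that avoids the deleted points, plus a little noise. The argument needs no smoothness, and it gives $(\eps,\delta)$-unlearning with $\delta=0$.
\end{abstract}

\section{Introduction}

People who contribute data to a machine learning system may later ask to have it removed, along with its influence on the trained model. Training again on the remaining data honors the request, but it is slow and requires keeping the whole dataset. One would rather keep a small summary from which a suitable model can be produced on demand.

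\citet{SAKS21} asked how many deletions such a summary can support before the test loss suffers. Differentially private training supports about $n/\sqrt d$. Their main theorem raises this to $n/d^{1/4}$ for convex losses, with a summary of size $O(d^2)$, and so separates unlearning from differential privacy.

Their proof tracks the empirical risk minimizer. It regularizes the loss, bounds how far the minimizer moves under deletion, and bounds the error of a Newton step toward its new position. It then hides that error with the Gaussian mechanism, invokes a generalization theorem for strongly convex losses, and tunes the regularizer against the noise. However, the theorem itself does not mention the empirical minimizer, which suggests a question:

\begin{center}
\textit{Can the same deletion capacity be obtained without correcting a model at all?}
\end{center}

\paragraph{Our contributions.} We show that it is enough to choose among a few models trained in advance.
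\begin{itemize}
\item We prove the theorem from two short lemmas about stochastic gradient descent (SGD). The first is a counting argument: a run conditioned to avoid the deleted points is distributed exactly as a run on the remaining data. The second is the textbook analysis of SGD, applied to all the stored runs at once. None of the steps listed above is needed, and the only result we quote is Hoeffding's lemma.
\item The proof gives a stronger statement. The loss need not be smooth, let alone have a Lipschitz Hessian. The unlearning guarantee holds with $\delta=0$, and the deletion capacity is $\Omega(n(\eps/d)^{1/4})$.
\end{itemize}

\subsection{Related work}

Approximate unlearning goes back to \citet{GGVZ19}, and the Newton update to \citet{GGHM20}. The other proofs we know of the $n/d^{1/4}$ bound with memory independent of $n$ are variants of the argument of \citet{SAKS21}. \citet{SW22} replace the Newton step by the infinitesimal jackknife, and \citet{RKL26} sharpen its risk analysis. Both rely on a second-order expansion at the empirical minimizer. A capacity linear in $n$ is attained for smooth strongly convex losses by \citet{AKGK25} and by the main algorithm of \citet{RKL26}. Those unlearners read the retained data, so they do not give the memory and time bounds at issue here. \citet{HC23} determine the capacity of methods based on differential privacy.

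The work closest to ours in technique is that of \citet{UMRRA21}. They observe that a run of subsampled gradient descent may be kept if it never used the deleted point, and otherwise they recompute from the retained data. We borrow this observation, with two differences. First, we prepare the replacement runs before the request arrives, so the dataset can be discarded. Second, we bound the test loss even when the request is chosen to force the worst of these runs. Keeping several models is also the basis of the sharding method of \citet{BCC21}, and \citet{SAKS21} mention backup models, setting them aside because their number typically grows with $n$. Storing random substructures so that one of them avoids an unknown set of failures is a known device in fault-tolerant data structures \citep{WY13}.

Our other tools are standard. Removing an exponentially small $\delta$ with a little extra randomness is known in differential privacy as purification \citep{LWMW25}, and \citet{RKL26} use a related idea for pure unlearning. We implement it with the noise distribution of \citet{CMS11} and the mixture calculation familiar from privacy amplification by subsampling \citep{KLNRS11}. Our risk bound follows the regret analysis of \citet{Zin03} and the online-to-batch argument of \citet{CCG04}.

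\section{Preliminaries}

\subsection{Learning}

Let $\cW\subseteq\R^d$ be a closed convex parameter space, $\cZ$ an arbitrary instance space, and $f\colon\cW\times\cZ\to\R$ a loss. A distribution $\cD$ on $\cZ$ defines the population risk $F(w)=\E_{z\sim\cD}[f(w,z)]$, with minimizer $w^*\in\cW$ and minimum value $F^*$. Given a dataset $S=(z_1,\dots,z_n)$, a possibly randomized learner produces a model $A(S)$ and a summary $T(S)$. Norms are Euclidean.

\begin{assumption}\label{ass}
The minimizer $w^*$ lies in a known closed convex set $\cK\subseteq\cW$ of diameter at most $\Delta$. On $\cK$, each $f(\cdot,z)$ is convex and $L$-Lipschitz, with $\|\nabla f(w,z)\|\le L$. If $f$ is not differentiable, $\nabla f$ denotes a fixed measurable choice of subgradient.
\end{assumption}

This covers both settings of \citet{SAKS21}. For convex losses they assume $\|w^*\|\le B$ (their Assumption~3), and we take $\cK=\{w\in\cW:\|w\|\le B\}$ and $\Delta=2B$. For $\lambda$-strongly convex losses we take $\cK=\cW$ and $\Delta=2L/\lambda$, since
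\[
\lambda\|w-v\|^2\le\langle\nabla f(w,z)-\nabla f(v,z),\,w-v\rangle\le 2L\|w-v\|.
\]
Asymptotic notation treats $L$ and $\Delta$ as constants, and $\Pi$ denotes the projection onto $\cK$.

\subsection{Unlearning}

An unlearner $\bA$ receives $A(S)$, $T(S)$ and a sub-multiset $U\subseteq S$ of points to delete. It has no other access to $S$. The next two definitions are those of \citet{SAKS21}, and as in their paper we take $0<\eps\le1$.

\begin{definition}[$(\eps,\delta)$-unlearning]\label{def:unlearn}
The pair $(A,\bA)$ is $(\eps,\delta)$-unlearning for $m$ deletions if, for every $S\in\cZ^n$ and every $U\subseteq S$ with $|U|\le m$, the laws $P$ of $\bA(U,A(S),T(S))$ and $Q$ of $\bA(\emptyset,A(S\setminus U),T(S\setminus U))$ satisfy
\[
P(W)\le e^{\eps}Q(W)+\delta\qquad\text{and}\qquad Q(W)\le e^{\eps}P(W)+\delta
\]
for all measurable $W\subseteq\cW$.
\end{definition}

\begin{definition}[Deletion capacity]
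The capacity $m^{A,\bA}_{\eps,\delta}(d,n)$ is the largest $m$ such that $(A,\bA)$ is $(\eps,\delta)$-unlearning for $m$ deletions and
\begin{equation}\label{eq:capacity}
\E\Big[\max_{U\subseteq S,\ |U|\le m}F\big(\bA(U,A(S),T(S))\big)-F^*\Big]\le 0.01 .
\end{equation}
The expectation is over $S\sim\cD^n$ and the coins of both algorithms.
\end{definition}

The maximum in \eqref{eq:capacity} is inside the expectation. Accuracy must therefore hold even for a request chosen with knowledge of the data and of all the coins.

\section{Our results}\label{sec:results}

Throughout, let $\kappa=600\max\{1,L\Delta\}$.

\begin{theorem}\label{thm:main}
There are a learner $A$ and an unlearner $\bA$ such that the following holds for all $f$ and $\cD$ satisfying Assumption~\ref{ass}. For every $\eps\in(0,1]$ and every integer $m$ with
\[
1\le m\le \kappa^{-4}\,n\,(\eps/d)^{1/4},
\]
the pair $(A,\bA)$ is $(\eps,0)$-unlearning for $m$ deletions and satisfies \eqref{eq:capacity}. Also $\E[F(A(S))]-F^*\le0.01$. The summary $T(S)$ consists of $O(d^2)$ numbers. The unlearner makes one pass over $U$, in time $O(d^2)$ per point, and then finishes in time $O(d)$.
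\end{theorem}

The main theorem of \citet{SAKS21} is a special case.

\begin{corollary}[Theorem 2 of \citealp{SAKS21}]\label{cor:saks}
For convex or strongly convex Lipschitz losses as above, $\eps\in(0,1]$ and $\delta\in(0,0.9]$,
\[
m^{A,\bA}_{\eps,\delta}(d,n)\ \ge\ c\cdot\frac{n\sqrt{\eps}}{(d\ln(1/\delta))^{1/4}},\qquad c=\frac{1}{4\kappa^{4}},
\]
whenever the right side is at least $1$.\footnote{The two provisos are implicit in the original statement. A bound below $1$ promises no deletions, and the bound exceeds $n$ as $\delta\to1$. Replacing $0.9$ by any other constant below $1$ changes only $c$.} The summary has size $O(d^2)$ and the unlearning time is $O(d^\omega)$, where $\omega\ge2$ is the matrix multiplication exponent.
\end{corollary}

Time in the corollary is counted as in the original theorem. There, $O(d^\omega)$ is the cost of the matrix inversion that follows a pass over $U$, and the pass forms one $d\times d$ Hessian per deleted point. With the pass included, their time is $O(md^2+d^\omega)$ and ours is $O(md^2)$. Our constant $c$ depends on $L$ and on $B$ or $\lambda$, as does the one in their proof, but not on a Lipschitz constant for the Hessian.

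The Newton method keeps some advantages that lie outside this statement. It works on top of a deterministic empirical risk minimizer, whereas our learner is randomized. It stores $d^2$ numbers, whereas the constant in our $O(d^2)$ is a polynomial in $L\Delta$ that we have not optimized. It also comes with finer excess risk rates (their Theorems 3 and 4), which we do not reprove.

\section{Unlearning algorithms}\label{sec:alg}

The algorithms use $r$ spare runs of $k$ steps each, where
\begin{equation}\label{eq:params}
\ell=\ln(\kappa d),\qquad k=\lceil\kappa^2\ell\rceil,\qquad r=\lceil 8\kappa d/\ell\rceil .
\end{equation}
No parameter depends on $n$, $m$ or $\eps$, so the same ones are used on $S$ and on $S\setminus U$.

\paragraph{Learning algorithm.} Fix $x_1\in\cK$ and let $\eta=\Delta/(L\sqrt k)$. A \emph{run} on $S$ draws indices $i_1,\dots,i_k$ independently and uniformly from $\{1,\dots,|S|\}$, computes
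\[
g_t=\nabla f(x_t,z_{i_t}),\qquad x_{t+1}=\Pi(x_t-\eta g_t)\qquad(t=1,\dots,k),
\]
and outputs $\frac1k\sum_{t=1}^k x_t$. The learner makes $r+1$ independent runs, with outputs $w_0,\dots,w_r$, and returns $A(S)=w_0$. For each of the runs $1,\dots,r$, the summary $T(S)$ holds its output and its triples $(x_t,g_t,s_t)$, where
\[
s_t=\big|\{i\le i_t:\nabla f(x_t,z_i)=g_t\}\big|
\]
is the rank of the drawn sample among those with the same gradient at $x_t$.

\paragraph{Unlearning algorithm.} The unlearner recognizes a deleted point by its gradient. For a multiset $V$, let $N_V(x,g)$ be the number of points $z\in V$ with $\nabla f(x,z)=g$. Call step $t$ of a run \emph{clean} if
\[
s_t>N_U(x_t,g_t),
\]
and call a run clean if all its steps are. When the samples have distinct gradients, a step is clean exactly when $z_{i_t}\notin U$. The rank only settles ties: among samples with equal gradients, we act as if the deleted ones came first.

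\begin{algorithm}[h]
\caption{Unlearning algorithm ($\bA$)}
\begin{algorithmic}[1]
\Require request $U$, model $w_0$, summary $T(S)$.
\State Let $J$ be the first clean run among $1,\dots,r$, or $J=0$ if there is none.
\State Draw $\nu\in\R^d$ with density $\varphi(\nu)\propto\exp(-\kappa d\,\|\nu\|/\Delta)$.
\State \textbf{Return} $\Pi(w_J+\nu)$.
\end{algorithmic}
\end{algorithm}

A clean run has exactly the law of a run on $S\setminus U$, so there is no approximation error to hide. The noise is needed only for the rare event that no run is clean. It makes any two models in $\cK$ indistinguishable up to a factor $e^{\kappa d}$. This weak guarantee is enough, because the event has exponentially small probability.

\begin{lemma}[Unlearning guarantee]\label{lem:unlearn}
For any $k,r\ge1$, if $(km/n)^r\le\eps e^{-\kappa d}$, then $(A,\bA)$ is $(\eps,0)$-unlearning for $m$ deletions.
\end{lemma}

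A request affects the output only through the index $J$. For accuracy it therefore suffices that the worst of the $r+1$ runs is good.

\begin{lemma}[Learning guarantee]\label{lem:risk}
For any $k,r\ge1$, if Assumption~\ref{ass} holds and $S\sim\cD^n$, then
\[
\E\Big[\max_{0\le j\le r}F(w_j)\Big]-F^*\le L\Delta\left(\frac{1+\sqrt{2\ln(r+1)}}{\sqrt k}+\frac{2k}{n}\right).
\]
\end{lemma}

Lemma~\ref{lem:risk} asks for $k$ of order $\log d$. For $m$ of order $n/d^{1/4}$, the ratio $km/n$ is then polynomially small in $d$, so Lemma~\ref{lem:unlearn} asks for $r$ of order $d/\log d$. This explains \eqref{eq:params}. Appendix~\ref{app:main} checks the constants, and Appendix~\ref{app:lemmas} proves the lemmas.

\paragraph{Memory.} The stored runs have $rk\le18\kappa^3d$ steps in all. Each step takes $2d+1$ numbers and each output takes $d$, so $T(S)$ has size $O(d^2)$. This does not depend on how large a datapoint is.

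\paragraph{Computation.} We charge $O(d)$ time for a gradient or a projection.\footnote{Projection takes time $O(d)$ when $\cK$ is a ball. The unlearner projects only once, to keep its output in the domain. It can skip this if $f$ is Lipschitz wherever the noise may land, as the analysis of \citet{SAKS21} assumes.} For each $z\in U$, the unlearner evaluates $\nabla f(\cdot,z)$ at the $O(d)$ stored iterates and updates the counts $N_U(x_t,g_t)$, in time $O(d^2)$. Finding $J$ then takes time $O(d)$. So does drawing $\nu$: in polar coordinates its direction is uniform and its length is Gamma distributed with shape $d$ and scale $\Delta/(\kappa d)$. In particular,
\begin{equation}\label{eq:noise}
\E\|\nu\|=\Delta/\kappa .
\end{equation}
The learner takes time $O(nd^2)$, most of it to compute the ranks. This is the same order as forming the empirical Hessian.

\paragraph{Requests that name positions.} If a request lists the positions of its points in $S$, gradients and ranks are unnecessary. One stores the output and the indices of each run, and calls a step clean if its index is not deleted. The proofs use the notion of a clean step only through identity \eqref{eq:step} below, which still holds. The summary then has $r(d+k)=O(d^2/\log(2d))$ numbers, and $J$ is found with $O(d)$ membership tests.

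\section{Conclusion}

The $n/d^{1/4}$ deletion capacity for convex losses needs neither curvature nor a model update. A handful of samples suffices to learn to constant accuracy, and among $O(d)$ random handfuls one almost certainly survives any fixed request. Like Definition~\ref{def:unlearn}, our unlearning guarantee concerns the model released after a single request, chosen without sight of the summary. It would be interesting to find an equally short argument for a sequence of adaptive requests, or for a deterministic learner.

\appendix

\section{Proofs from Section~\ref{sec:results}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $1\le\ell\le\kappa d$, the parameters \eqref{eq:params} satisfy $k\le2\kappa^2\ell$ and $8\le r\le9\kappa d/\ell$. Hence $rk\le18\kappa^3d$, which gives the memory and time bounds of Section~\ref{sec:alg}. Also $\ln(r+1)\le2\ell$.

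\emph{Unlearning.} From $\ell\le8(\kappa d)^{1/8}$ and $\kappa\ge600$ we get $k\le\kappa^3d^{1/8}$. The bound on $m$ then gives
\begin{equation}\label{eq:ratio}
\frac{km}{n}\le\frac{\eps^{1/4}}{\kappa\,d^{1/8}}\le\eps^{1/4}e^{-\ell/8}.
\end{equation}
So $(km/n)^r\le\eps^{r/4}e^{-r\ell/8}\le\eps e^{-\kappa d}$, and Lemma~\ref{lem:unlearn} applies.

\emph{Accuracy.} For every request, $\|\Pi(w_J+\nu)-w_J\|\le\|\nu\|$, so the output has risk at most $\max_jF(w_j)+L\|\nu\|$. This quantity does not depend on $U$, and it also bounds $F(A(S))$. By \eqref{eq:ratio} and $m\ge1$ we have $k/n\le1/\kappa$. Lemma~\ref{lem:risk} and \eqref{eq:noise} now give
\[
\E\Big[\max_jF(w_j)+L\|\nu\|\Big]-F^*\le L\Delta\left(\frac{1+2\sqrt\ell}{\kappa\sqrt\ell}+\frac2\kappa+\frac1\kappa\right)\le\frac{6L\Delta}{\kappa}\le0.01.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:saks}}

\begin{proof}
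Let $b\ge1$ be the claimed bound. Since $\sqrt\eps\le\eps^{1/4}$ and $\ln(1/\delta)\ge1/16$, we have $\lceil b\rceil\le2b\le\kappa^{-4}n(\eps/d)^{1/4}$. Apply Theorem~\ref{thm:main} with $m=\lceil b\rceil$, and note that $(\eps,0)$-unlearning implies $(\eps,\delta)$-unlearning.
\end{proof}

\section{Proofs from Section~\ref{sec:alg}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:unlearn}}

\begin{proof}
Fix $S$ and $U$ with $|U|\le m$. The hypothesis implies $m<n$. Consider step $t$ of a run on $S$. The samples with gradient $g$ at $x_t$ have ranks $1,\dots,N_S(x_t,g)$, and all but the first $N_U(x_t,g)$ of them give a clean step. Therefore
\begin{equation}\label{eq:step}
\Pr\big(g_t=g\text{ and step $t$ is clean}\mid\text{earlier steps}\big)=\Big(1-\frac{|U|}{n}\Big)\cdot\frac{N_{S\setminus U}(x_t,g)}{n-|U|}.
\end{equation}
The last fraction is the probability that a step from $x_t$ on the dataset $S\setminus U$ has gradient $g$. The gradients determine the iterates, so we may multiply \eqref{eq:step} over $t=1,\dots,k$. This shows that a run is clean with probability $(1-|U|/n)^k\ge1-km/n$. It also shows that, given that the run is clean, its output has the same law as the output $w'$ of a run on $S\setminus U$.

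The runs are independent, so
\[
p:=\Pr(J=0)\le(km/n)^r\le\eps e^{-\kappa d}\le\eps/2,
\]
and given $J\ne0$ the model $w_J$ has the law of $w'$.

Now compare the two outputs in Definition~\ref{def:unlearn} before the projection. On $S\setminus U$ with the empty request, run $1$ is clean, so the density is $q(y)=\E\,\varphi(y-w')$. On $S$ with request $U$, the density is
\[
q_U(y)=(1-p)\,q(y)+p\,\E\,\varphi(y-w_0).
\]
Since $\|w_0-w'\|\le\Delta$, the triangle inequality gives $\varphi(y-w_0)\le e^{\kappa d}\varphi(y-w')$. Hence, for every $y$,
\[
e^{-\eps}\le1-\frac\eps2\le1-p\le\frac{q_U(y)}{q(y)}\le1+pe^{\kappa d}\le1+\eps\le e^{\eps}.
\]
Multiplying by $q(y)$ and integrating over $\Pi^{-1}(W)$ gives both required inequalities with $\delta=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:risk}}

We use Hoeffding's lemma \citep{Hoe63}: if $|Y|\le a$, then $\E\,e^{\theta(\E Y-Y)}\le e^{\theta^2a^2/2}$ for all real $\theta$.

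\begin{proof}
Consider one run, with output $w$, and let $Y_t=f(x_t,z_{i_t})-f(w^*,z_{i_t})$. Then $|Y_t|\le L\Delta$, and $Y_t\le\langle g_t,x_t-w^*\rangle$ by convexity. Projection does not increase the distance to $w^*$, so
\[
\|x_{t+1}-w^*\|^2\le\|x_t-w^*\|^2-2\eta Y_t+\eta^2L^2 .
\]
Summing over $t$ gives $\sum_tY_t\le\Delta^2/(2\eta)+k\eta L^2/2=L\Delta\sqrt k$.

Let $\mu_t$ be the mean of $Y_t$ given the indices and samples drawn earlier in this run. These determine $x_t$, and we do not condition on the rest of $S$. With conditional probability at least $1-k/n$ the index $i_t$ is new. In that case $z_{i_t}$ is a fresh sample from $\cD$, and $Y_t$ has mean $F(x_t)-F^*$. Otherwise we use $Y_t\ge-L\Delta\ge F(x_t)-F^*-2L\Delta$. Thus $\mu_t\ge F(x_t)-F^*-2L\Delta k/n$, and convexity of $F$ gives
\begin{equation}\label{eq:onerun}
F(w)-F^*\le\frac1k\sum_{t=1}^k\big(F(x_t)-F^*\big)\le\frac{L\Delta}{\sqrt k}+\frac{2L\Delta k}{n}+X,\qquad X:=\frac1k\sum_{t=1}^k(\mu_t-Y_t).
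\end{equation}
Applying Hoeffding's lemma conditionally at each step yields $\E\,e^{\theta X}\le e^{\theta^2L^2\Delta^2/(2k)}$.

Let $X_0,\dots,X_r$ be the values of $X$ for the $r+1$ runs. They share the dataset, but the next step needs no independence. For $\theta>0$, Jensen's inequality gives
\[
\E\max_jX_j\le\frac1\theta\ln\sum_{j=0}^r\E\,e^{\theta X_j}\le\frac{\ln(r+1)}{\theta}+\frac{\theta L^2\Delta^2}{2k}.
\]
For $\theta=\sqrt{2k\ln(r+1)}/(L\Delta)$ the right side equals $L\Delta\sqrt{2\ln(r+1)/k}$. Together with \eqref{eq:onerun}, this proves the lemma.
\end{proof}

\end{document}
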